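\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{\underline{\bf Theorem}}
\newtheorem{Lem}{\underline{\bf Lemma}}
\newtheorem{Rem}{\underline{\bf Remark}}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\trans{^{\rm T}}
\def\pr{{\rm pr}}
\def\FI{{\rm FI}}
\def\FE{{\rm FE}}
\def\KL{{\rm KL}}
\def\mR{\mathbb R}
\def\mA{\mathcal A}
\def\mT{\mathcal T}
\def\mN{\mathcal N}
\def\mS{\mathcal S}
\def\mD{\mathcal D}
\def\mE{\mathcal E}
\def\mK{\mathcal K}
\def\A{{\bf A}}
\def\B{{\bf B}}
\def\V{{\bf V}}
\def\I{{\bf I}}

\begin{document}
\title{Locally Optimal Certification of the Effective Treatment Region in a Single Index Trial with Many Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a randomized trial, one would like to report a set of patients and guarantee that all of them, or all but a prescribed small fraction, benefit from the treatment. We determine how large this set can be. The randomization may be covariate adjusted, the treatment effect is an unknown smooth function of a single index with transversal zeros, and the baseline response differs from a working model by an arbitrary bounded function. The number $d$ of covariates grows with the sample size $n$. Under moment and smoothness conditions, and in polynomial ranges of $d$ where the error in the index dominates the error in the link, we find the first order term, with its constant, of the fraction of patients who benefit but must be left out. It is the value of an optimal transport problem between the covariate law on the decision boundary and the Gaussian error of the efficient estimator. The dual potential gives a region that is valid for all these baselines, and locally asymptotically minimax among all procedures when the working model is correct. Attaining the bound uses the covariate law or, if the tolerance is positive, enough covariate records without outcomes. For iid bounded covariates and zero tolerance the constant is explicit and smaller than that of Scheff\'e's method. If in addition the effective index values form a bounded interval, certifying a positive fraction of patients becomes possible at a sharp threshold $n\sim{\rm const}\cdot d^2$.
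\end{abstract}

\section{Introduction}\label{sec:intro}

Most statistical work in precision medicine aims at a treatment rule that performs well on average. A drug label or a clinical guideline makes a stronger statement, namely that the patients it describes do benefit. \cite{GMSZ} list the isolation of such an effective treatment region among their goals. They model the treatment effect through a single index, leave the baseline response unspecified, and derive locally efficient estimators of the index in fixed dimension. In their data example the region is located by a pointwise permutation comparison. This leaves open how to attach a simultaneous guarantee to the region, and how many patients any such guarantee must give up.

Two lines of work bear on the question. The first is subgroup selection with control of false inclusions. \cite{RCS} and \cite{MRCS} obtain minimax rates, up to logarithms, for H\"older and isotonic regression functions in fixed dimension. Regions based on simultaneous bands are given by \cite{STOC} and \cite{WLB} for linear models, and \cite{GZM} construct a band for the link of a sparse single index treatment effect. Recent work calibrates selection from a family of candidate subgroups \citep{LA}, or controls the false discovery rate instead \citep{GZSX}. The second line concerns confidence bands of smallest average width. \cite{Bohrer} and \cite{Naiman} give conditions under which bands of Scheff\'e type are optimal, and \cite{FR} characterize optimal bands and approximate them numerically. To our knowledge, the sharp dependence of a certified region on the dimension and on the covariate law has not been determined, even for a linear treatment effect.

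Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be iid. Write $X=(X_1,W\trans)\trans$, where $X_1$ is continuous and the components of $W\in\mR^d$ may be discrete. Let $P_X$ and $\nu$ be the laws of $X$ and $W$. The treatment $Z$ is binary, the probability $\pi(x)=\pr(Z=1\mid X=x)$ is known, and $v=\pi(1-\pi)$. The model of \cite{GMSZ} is
\begin{equation}\label{eq:model}
Y=f(X)+Zg(T)+\epsilon,\qquad T=X_1+\gamma\trans W,
\end{equation}
where $\epsilon\sim N(0,\sigma^2)$ is independent of $(X,Z)$, and $f,g,\gamma,\sigma$ are unknown. The analyst chooses a working baseline $f^*$, which may be wrong. The effective region is $\mA=\{x:g(x_1+\gamma\trans w)>0\}$. A reported region $\wh\mA$ has false inclusion and false exclusion masses
\[
\FI=P_X(\wh\mA\setminus\mA),\qquad \FE=P_X(\mA\setminus\wh\mA).
\]
Given a tolerance $\delta\ge0$ and a level $\alpha\in(0,1)$, we seek the smallest $b$ for which $\FI\le\delta$ and $\FE\le b$ can both be guaranteed with probability $1-\alpha$. Up to null sets, $\delta=0$ is the containment requirement of \cite{RCS}.

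Our conditions are listed in Supplementary Material \ref{sec:cond}. In brief, $W$ is standardized, has length $O(\sqrt d)$ and has projections with bounded fourth moments. The conditional density of $X_1$ is smooth and positive, and $X_1$ and the index have exponential tails. The randomization probabilities stay away from 0 and 1, and $f-f^*$ is bounded. The link has $s\ge2$ bounded derivatives, crosses zero transversally at finitely many points, and stays away from zero elsewhere. It need not be monotone, and $\gamma$ need not be sparse.

Under these conditions we make three contributions. First, we construct a region from the dual solution of a transport problem. It is valid whether or not $f^*$ is correct, and its false exclusion mass is at most the transport value $M_n$ defined in (\ref{eq:M}), up to explicit remainders. A positive tolerance enters as a capacity constraint on the transport plan. Second, we prove that no procedure improves on $M_n$ near a law with $f=f^*$. Thus $M_n$ is the exact local minimax value, for every $\alpha$, when $\delta=o(\sqrt{d/n})$ and $d$ lies in the ranges of Theorem \ref{th:exact}. For sub-Gaussian covariates and $\delta=0$, the range is $n^{1/(4s+2)+c}\le d\le n^{1/2-c}$ for any $c>0$. There $M_n$ has order $d/\sqrt n$, although the index is estimated with error $\sqrt{d/n}$. Third, for iid bounded covariates and $\delta=0$ we evaluate the constant and also solve the critical case $n\asymp d^2$. In that case the estimated rule is correct for almost every patient, but the fraction that can be certified has a smaller limit, which may be zero.

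The regions are constructed in Section \ref{sec:method}. Section \ref{sec:theory} gives their large sample properties and the lower bound. Independent covariates are treated in Section \ref{sec:indep}, and Section \ref{sec:conc} discusses the limits of the results. All proofs are in the Supplementary Material.

\section{Estimation of $\gamma$ and construction of the region}\label{sec:method}

The conditions involve a known constant $K$, the smoothness $s$, and a known tail bound $\omega$ for projections of $W$. The choice $\omega=K\sqrt d$ is always allowed. Let $r=\sqrt{d/n}$, which is the order of the standard error of one patient's index. We assume $0\le\delta\le r/2$ throughout and put
\[
\kappa=\delta/r,\quad \ell=\min\{d,\log(1/\kappa)\},\quad e_n=r+n^{-2/5},\quad L=\log^2n,\quad h=L^{-2}.
\]
The zeros of $g$ are $c_1<\dots<c_J$, and $s_j={\rm sign}\,g'(c_j)$ are their directions. The letter $\xi$ denotes a standard normal vector in $\mR^d$.

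\subsection{Basic estimation}\label{sec:basic}

Set aside five auxiliary subsamples $I_1,\dots,I_5$ of size $m=\lceil n/\log n\rceil$ each. The main sample $I_0$ has size $n'=n-5m$. As in \cite{GMSZ}, the transformed response $\wt Y=(Z-\pi)(Y-f^*)/v$ satisfies $E(\wt Y\mid X)=g(T)$.

Let $\mathcal G$ consist of the functions $k$ with $|k(0)|\le K^2$ whose derivative is bounded by $K$, is $2K$-Lipschitz, and vanishes outside $[-L-1,L+1]$. Take a minimal $n^{-2/5}$-net, in the supremum norm over $|w|\le K\sqrt d$, of the class $\{k(x_1+a\trans w):k\in\mathcal G,\ |a|\le K\}$. Least squares for $\wt Y$ over this net on $I_1$ gives $(\wt g,\wt\gamma)$. Write $\wt T=X_1+\wt\gamma\trans W$.

Divide $[-L-1,L+1]$ into $\lceil(2L+2)/e_n\rceil$ equal bins, and count the two remaining half lines as bins. Let $\wt\mu(t)$ be the $v$-weighted mean of $\wt g'(\wt T_i)W_i$ over the $i\in I_2$ with $\wt T_i$ in the bin of $t$, or zero if there are none. Define
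\[
U=\wt g'(\wt T)W-\wt\mu(\wt T),\qquad Y^\circ=Y-f^*(X)-Z\wt g(\wt T).
\]
Let $\wh\A$ and $\wh\B$ be the averages over $I_3$ of $vUU\trans$ and $(Z-\pi)^2Y^{\circ2}UU\trans$. We use the following one step version of the estimating equation of \cite{GMSZ}:
\begin{equation}\label{eq:onestep}
\wh\gamma=\wt\gamma+\wh\A^{-1}\frac1{n'}\sum_{i\in I_0}\{Z_i-\pi(X_i)\}U_iY_i^\circ .
\end{equation}
Let $\wh\V$ be $\wh\A^{-1}\wh\B\wh\A^{-1}$ with its eigenvalues truncated to $[1/C_0,C_0]$, where $C_0$ is a large constant depending on $K$. Put $\wh\Sigma=\wh\V/n'$ and $R=K(C_0d/n')^{1/2}$. Then $|\wh\Sigma^{1/2}W|\le R$ and $R\asymp r$.

Finally, write $\wh T=X_1+\wh\gamma\trans W$ and divide $[-K-1,K+1]$ into $\lceil n^{1/(2s+1)}\rceil$ equal cells. On each cell, let $\wh g$ be the least squares polynomial of degree $s-1$ for $\wt Y$ against $\wh T$ on $I_4$. To read zeros from an estimate of $g$, group its sign changes in $[-K-1,K+1]$ that are less than $K^{-2}$ apart, and keep one point from each group. The direction is the sign of the estimate at distance $K^{-2}$ to the right. This gives $\wt c_j$ from $\wt g$, and $(\wh c_j,\wh s_j)$ from $\wh g$. If the two counts differ, or if any step is undefined, we report the empty region.

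\subsection{Proposed region}\label{sec:proposed}

Suppose for the moment that $\wh\gamma-\gamma=\Sigma^{1/2}\xi$ exactly. Let $\nu'$ be a law of $W$ with $|\Sigma^{1/2}w|\le R$ on its support. A margin $\phi(w)$ protects all patients in the support when
\[
\psi(\xi)=\sup_w\{w\trans\Sigma^{1/2}\xi-\phi(w)\}\le0 .
\]
The function $\psi$ is $R$-Lipschitz, so each fixed quantile of $\psi(\xi)$ is within $O(R)$ of its mean. Up to $O(R)$, the smallest average margin is therefore $\inf_\phi\{\int\phi\,d\nu'+E\psi(\xi)\}$. This is the Kantorovich dual of a transport problem. To allow for a tolerance, define
\begin{equation}\label{eq:T}
\mT_\kappa(\nu',\Sigma)=\sup_\Pi E_\Pi(W\trans\Sigma^{1/2}\xi),
\end{equation}
where $\Pi$ ranges over the couplings of $W\sim\nu'$ and $\xi\sim N(0,\I)$ such that $\kappa\Pi\le\nu'\otimes N(0,\I)$. The constraint is void when $\kappa=0$, and (\ref{eq:T}) is then the functional that \cite{Fernique} used to study Gaussian suprema. For $\kappa>0$ it is a capacity constrained transport problem in the sense of \cite{KM}.

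Let $\Psi$ be the set of $R$-Lipschitz functions on $\mR^d$ with $\psi(z)\ge R(|z|-\sqrt d)_+$ and $E\psi(\xi)\le R$. To a function $\psi$ we attach the margin
\begin{equation}\label{eq:phi}
\phi_\psi(w)=\sup_\lambda E\big[\lambda(\xi)\{w\trans\Sigma^{1/2}\xi-\psi(\xi)\}\big],
\end{equation}
where $\lambda\ge0$, $E\lambda(\xi)=1$ and $\kappa\lambda\le1$. For $\kappa>0$ this is the mean of the upper $\kappa$-tail of the variable in braces. For $\kappa=0$ it is the Legendre transform of $\psi$ at $\Sigma^{1/2}w$. The region is obtained as follows, with $\Sigma=\wh\Sigma$.

\begin{enumerate}
\item Let $\wt\nu_j$ be the law of $W$ given $|\wt T-\wt c_j|\le h$, for a new $X\sim P_X$.
\item Choose $\psi_j\in\Psi$ to minimize $\int\phi_\psi\,d\wt\nu_j$ to within $R$, and put $\phi_j=\phi_{\psi_j}$.
\item The pairs $(\wh c_j,\wh s_j)$ determine the intervals on which $g$ is estimated to be positive. Include $x$ in $\wh\mA$ if $\wh T$ lies in such an interval and
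\begin{equation}\label{eq:region}
\wh s_j(\wh T-\wh c_j)>\phi_j(w)+3aR+\zeta_n
\end{equation}
at each finite endpoint $\wh c_j$ of that interval.
\end{enumerate}
Here $a\ge1$ is a large constant depending on $K,s,\alpha$, and
\[
\zeta_n=\{n^{-s/(2s+1)}+\omega e_n^{3/2}\}\log^{C_1}n,
\]
with $C_1$ as in Theorem \ref{th:est}.

\begin{Rem}\label{rem:records}
Step 2 uses $P_X$, but only for power. Any $\psi_j\in\Psi$ chosen independently of the main sample gives a valid region. If $\delta>0$, it is enough to have $\kappa^{-1}\log^5n$ independent covariate records without outcomes. Step 2 is then carried out by stochastic gradient descent on the records in the slab of Step 1, as in Lemma \ref{lem:T}(d). When $\kappa\ge n^{-1}\log^6n$, the subsample $I_5$ supplies these records, so no outside information about $P_X$ is needed.
\end{Rem}

\subsection{An alternative simpler region}\label{sec:simple}

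Suppose $\delta=0$, take $\omega=K\sqrt d$, and suppose the components of $W$ are thought to be iid with a given distribution function $F$ on $[-K,K]$. Let $F_w$ be the empirical distribution function of the $d$ components of $w$, and put
\[
\mS=\{w\in[-K,K]^d:\ \sup_t|F_w(t)-F(t)|\le d^{-1/4}\},\qquad
\phi_\mS=E_\xi\sup_{w\in\mS}w\trans\wh\Sigma^{1/2}\xi .
\]
The simpler region is defined by Step 3 with $\phi_j=\phi_\mS$ on $\mS$ and $\phi_j=\infty$ elsewhere. It makes no claim about patients with atypical covariates, and gives the others a common margin.

\section{Large sample property and optimality}\label{sec:theory}

Let $\V=\A^{-1}\B\A^{-1}$, where
\[
\A=E\{v(X)g'^2(T)WW\trans\},\qquad
\B=E\big([\sigma^2+\{f(X)-f^*(X)\}^2]v(X)g'^2(T)WW\trans\big).
\]
Let $q(x_1\mid w)$ be the conditional density of $X_1$. The density $q_j$ of $T$ at $c_j$, and the law $\nu_j$ of $W$ given $T=c_j$, are defined by $q_j\nu_j(dw)=q(c_j-\gamma\trans w\mid w)\nu(dw)$. Our central quantity is
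\begin{equation}\label{eq:M}
M_n=\sum_{j=1}^Jq_j\,\mT_\kappa(\nu_j,\V/n).
\end{equation}
The covariance in Theorem 1 of \cite{GMSZ} has $W-u(T)$ in place of $W$, where $u(T)=E(vW\mid T)/E(v\mid T)$. Using it in (\ref{eq:M}) changes $M_n$ by only $O(r)$; see Supplementary Material \ref{sec:transport}.

The law of the data may change with $n$, and all statements are uniform over the laws satisfying the conditions. We write $|\cdot|_F$ for the Frobenius norm.

\begin{Th}\label{th:est}
Assume C1--C5 and $d\le2n^{1-1/K}$. On an enlarged probability space there is a standard normal $\xi$, independent of the auxiliary subsamples and of any outside covariate records, for which the following hold with probability tending to one. The number and directions of the zeros are found correctly, $\max_j|\wt c_j-c_j|\le h$, $|\wt\gamma-\gamma|\le e_n\log^{C_1}n$, and
\begin{align*}
|\wh\gamma-\gamma-\wh\Sigma^{1/2}\xi|&\le e_n^{3/2}\log^{C_1}n=o(r),\\
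|\wh\V^{1/2}-\V^{1/2}|_F&\le C+(de_n)^{1/2}\log^{C_1}n,\\
\max_j|\wh c_j-c_j|&\le C|\wh\gamma-\gamma|+n^{-s/(2s+1)}\log^{C_1}n .
\end{align*}
The constants $C$ and $C_1$ depend only on $K$ and $s$.
\end{Th}

In particular, the plug-in rule makes the wrong decision for a fraction $O_p(r+n^{-s/(2s+1)}\log^{C_1}n)$ of patients. The next theorem bounds the further cost of certification.

\begin{Th}\label{th:upper}
Assume C1--C5 and $d\ell\le n^{1-1/K}$. Construct the region of Section \ref{sec:proposed} from $P_X$ or, if $\delta>0$, from the covariate records of Remark \ref{rem:records}. For large $n$, with probability at least $1-\alpha$,
\[
\FI\le\delta\qquad\mbox{and}\qquad\FE\le\{1+o(1)\}M_n+C(r+\zeta_n),
\]
where $C$ depends only on $K,s,\alpha$.
\end{Th}

For the converse, let $P_0$ satisfy C1--C5, with index coefficient $\gamma_0$ and $f=f^*$. Let $\mN_n$ consist of the laws that have the same $P_X,\pi,g,\sigma$ as $P_0$, satisfy C1--C5 with $2K$ in place of $K$, and have
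\[
|\gamma-\gamma_0|\le r\log n,\qquad\sup_x|f(x)-f^*(x)|\le1/\log n .
\]
The local minimax false exclusion is
\[
b_n^*=\inf\Big\{b:\ \mbox{some procedure has }\inf_{P\in\mN_n}P(\FI\le\delta,\ \FE\le b)\ge1-\alpha\Big\}.
\]
The procedures here may be randomized, may report measurable regions of any shape, and may use full knowledge of $P_0$. When $M_n$ is compared with $b_n^*$, it is evaluated at $P_0$.

\begin{Th}\label{th:lower}
Assume $P_0$ satisfies C1--C5 with $f=f^*$, and $d\ell\le n^{1-1/K}$. For every $\alpha,\eta\in(0,1)$ there is a constant $C$ such that, for large $n$,
\[
b_n^*\ge(1-\eta)M_n-C(r+\omega r^2).
\]
\end{Th}

Together these bounds give our main result.

\begin{Th}\label{th:exact}
Assume $P_0$ satisfies C1--C5 with $f=f^*$, and let $\delta=o(r)$, which includes $\delta=0$. Suppose that either
\begin{enumerate}
\item[(a)] $E\exp(t\trans W)\le\exp(K^2|t|^2/2)$ for all $t\in\mR^d$, and $n^{1/(2s+1)+1/K}\le d\ell\le n^{1-1/K}$; or
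\item[(b)] $n^{1/(2s+1)+1/K}\le d\le n^{1/3-1/K}$.
\end{enumerate}
Then $b_n^*/M_n\to1$ for every $\alpha\in(0,1)$. The value is attained by the region of Theorem \ref{th:upper}, run with the constant $2K$ and, in case (a), with $\omega\asymp\sqrt\ell$. In case (a), moreover,
\[
M_n\asymp\Big[\frac dn\min\Big\{d,\ \log\frac{\sqrt{d/n}}{\delta}\Big\}\Big]^{1/2}.
\]
\end{Th}

The limit does not involve $\alpha$. A false exclusion of $(1+\eta)M_n$ can be guaranteed with any fixed confidence, while $(1-\eta)M_n$ cannot be guaranteed with any positive confidence.

\section{Certification when the covariates are independent}\label{sec:indep}

Let the components of $W$ be iid with a fixed distribution function $F$ on $[-K,K]$, and let $\delta=0$. The covariate $X_1$ may still depend on $W$. With $\Phi$ the standard normal distribution function, define
\[
\rho_F=\int_0^1F^{-1}(t)\Phi^{-1}(t)\,dt,\qquad
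\sigma_*^2=\frac{E[\{\sigma^2+(f-f^*)^2\}vg'^2(T)]}{[E\{vg'^2(T)\}]^2},\qquad
a_n=\frac{\rho_F\sigma_*d}{\sqrt n}.
\]
Let $p_n$ be the probability that $g$ is positive on all of $[T-a_n,T+a_n]$.

\begin{Th}\label{th:indep}
Assume C1--C5, $\delta=0$ and iid components as above.
\begin{enumerate}
\item[(i)] Let $n^{1/(4s+2)+1/K}\le d\le n^{1/2-1/K}$. Then $M_n=\{1+o(1)\}a_n\sum_jq_j$. For large $n$, with probability at least $1-\alpha$, the region of Section \ref{sec:simple} has $\FI=0$ and $\FE\le\{1+o(1)\}M_n$. If $f=f^*$, then $b_n^*/M_n\to1$.
\item[(ii)] Let $n\asymp d^2$. For large $n$, with probability at least $1-\alpha$, the region of Section \ref{sec:simple} has $\FI=0$ and $P_X(\wh\mA)\ge p_n-o(1)$. Conversely, evaluate $p_n$ at a law $P_0$ with $f=f^*$, and fix $\eta>0$. For large $n$, no procedure has $\FI=0$ and $P_X(\wh\mA)\ge p_n+\eta$ with probability at least $1-\alpha$ throughout $\mN_n$.
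\end{enumerate}
\end{Th}

Suppose in part (ii) that $f=f^*$ and that $\{t:g(t)>0\}$ is a bounded interval of length $D_0$. Then there is a sharp threshold at
\[
n^*=4\rho_F^2\sigma_*^2d^2/D_0^2 .
\]
If $n\le n^*$, then $p_n=0$ and no fixed positive fraction of patients can be certified throughout $\mN_n$. If $n\ge(1+\eta)n^*$, a positive fraction can be certified. On both sides of the threshold the plug-in rule is correct for all but a vanishing fraction of patients.

Projecting the Wald ellipsoid for $\gamma$ gives Scheff\'e's margin, which is $\{1+o(1)\}\sigma_*d/\sqrt n$ for typical $w$. This corresponds to $\rho_F=1$, whereas $\rho_F<1$ for every bounded $F$. To reach a given margin, the optimal region needs a fraction $\rho_F^2$ of the sample size that Scheff\'e's method needs. For standardized binary covariates with prevalence $0.5$, $0.1$ and $0.01$, this fraction is $0.64$, $0.34$ and $0.07$.

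\begin{Rem}
Dependence can change the order of $M_n$, even when the support and the first four moments are fixed. There is a set $\mathcal O$ of $O(d^2)$ sign vectors that carries a law with four-wise independent fair signs \citep{ABI}. Mix this law with the uniform law on $\{-1,1\}^d$, giving the latter weight $d^{-1/2}$. Then $\nu_j(\mathcal O^c)=O(d^{-1/2})$, and
\[
\mT_0(\nu_j,\I)\le E\max_{w\in\mathcal O}|w\trans\xi|+d\,\nu_j(\mathcal O^c)+\sqrt d\,E(|\xi|-\sqrt d)_+=O(\sqrt{d\log d}).
\]
Hence $M_n=O(\sqrt{d\log d/n})$, against order $d/\sqrt n$ for independent signs. Both laws are covered by Theorem \ref{th:exact}(b).
\end{Rem}

\section{Conclusion}\label{sec:conc}

In the ranges we have studied, the cost of certifying the effective treatment region is determined by two objects, the efficient covariance of the index and the covariate law on the decision boundary. They enter through the transport value (\ref{eq:M}).

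The results have several limits. Validity holds for every bounded $f-f^*$, but optimality is local at $f=f^*$, as is the efficiency result of \cite{GMSZ}. When $d$ is fixed or grows slowly, the term from estimating the link dominates our upper bound, and we claim no sharp constant. The preliminary estimator searches a net and Step 2 is an infinite dimensional convex problem, so we make no claim about computing time. We have not studied finite sample performance. Sparse indices and links that touch zero tangentially are natural next cases.

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}\setcounter{subsection}{0}

\subsection{List of regularity conditions}\label{sec:cond}

The number $K\ge3$ and the integer $s\ge2$ do not depend on $n$.
\begin{enumerate}
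\item[C1.] $EW=0$, $EWW\trans=\I$ and $|W|\le K\sqrt d$. For every unit vector $t$, $E(t\trans W)^4\le K$ and $E(|t\trans W|-\omega)_+\le\kappa$, where $1\le\omega\le K\sqrt d$. The last requirement is automatic for $\omega=K\sqrt d$.
\item[C2.] The conditional density is continuously differentiable in $x_1$, with $0<q(x_1\mid w)\le Ke^{-|x_1|/K}$ and $|\partial\log q(x_1\mid w)/\partial x_1|\le K(1+|x_1|)$.
\item[C3.] $1/K\le\pi\le1-1/K$, $1/K\le\sigma\le K$ and $|f-f^*|\le K$.
\item[C4.] $|\gamma|\le K$ and $E\exp(|\gamma\trans W|/K)\le K$.
\item[C5.] The derivatives of $g$ of orders $1,\dots,s$ are bounded by $K$. Its zeros $c_1,\dots,c_J$, where $1\le J<\infty$, lie in $[-K,K]$, and $|g(t)|\ge K^{-1}\min(1,\min_j|t-c_j|)$ for all $t$.
\end{enumerate}

\subsection{Preliminary facts}\label{sec:facts}

Positive constants $c,C$ may depend on $K,s,\alpha$ and other fixed numbers, but not on $n$, $d$ or $\delta$. The notation $\wt O$ hides a fixed power of $\log n$. For a random quantity it means that the bound holds with probability tending to one. We write $\|\cdot\|$ and $\|\cdot\|_4$ for the $L^2$ and $L^4$ norms with respect to a new observation, and $\mathcal W_2$ for the quadratic Wasserstein distance.

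\smallskip\noindent
(F1) By C5, $|g'(c_j)|\ge1/K$. By Rolle's theorem the zeros are at least $2K^{-2}$ apart, so $J\le C$.

\smallskip\noindent
(F2) The tail bound in C2 gives, for each $w$, a point in a fixed compact interval where $q\ge c$. The derivative bound then shows that $q$ is bounded below on every fixed compact interval, uniformly in $w$. It also gives
\begin{equation}\label{eq:ratio}
q(x_1+t\mid w)/q(x_1\mid w)=1+O(1/L)\qquad(|x_1|\le2L,\ |t|\le3h).
\end{equation}
By C2 and C4, the events $|X_1|>L$, $|\gamma\trans W|>L$ and $|T|>L$ have probability smaller than every power of $1/n$.

\smallskip\noindent
(F3) For a unit vector $t$ and a real $z$, we have $E(t\trans W-z)^2=1+z^2$ and $E(t\trans W-z)^4\le8K(1+z^2)^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:nondeg}
\int_{\mK}(t\trans w-z)^2d\nu\ge1/2\qquad\mbox{whenever }\nu(\mK^c)\le1/(32K).
\end{equation}
Let $T^\circ=X_1+\gamma^{\circ{\rm T}}W$ with $|\gamma^\circ|\le2K$, and take $\mK=\{|\gamma^{\circ{\rm T}}w|\le C\}$. By (F2), the density of $T^\circ$ is at least $c$ on $[-K-1,K+1]$, and it is at most $K$ everywhere. Thus $q_j\asymp1$ and $\nu_j\le C\nu$. By (\ref{eq:nondeg}), for any functions $k_1,k_2$,
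\begin{equation}\label{eq:nondeg2}
E\{k_1(T^\circ)t\trans W-k_2(T^\circ)\}^2\ge c\int_{-K-1}^{K+1}k_1^2 .
\end{equation}
Hence $\A,\B,\V$ have eigenvalues in $[c,C]$.

\smallskip\noindent
(F4) The function $u^\circ=E(vW\mid T^\circ)/E(v\mid T^\circ)$ satisfies $\|u^\circ\|\le C$. Indeed, let $y_t(w)$ be the value of $vq$ at $x_1=t-\gamma^{\circ{\rm T}}w$. Since $y_t\le K$, H\"older's inequality and C1 give $|\int wy_t\,d\nu|\le C(\int y_t\,d\nu)^{3/4}$. Therefore
\[
E(v|u^\circ|^2)=\int\frac{|\int wy_t\,d\nu|^2}{\int y_t\,d\nu}\,dt\le C\int\Big(\int y_t\,d\nu\Big)^{1/2}dt\le C(1+ET^{\circ2})^{1/2}\le C .
\]

\smallskip\noindent
(F5) If random vectors $Q_1,Q_2$ satisfy $EQ_1Q_1\trans\preceq C\I$, then Cauchy--Schwarz applied to each column gives $|EQ_1Q_2\trans|_F\le C\|Q_2\|$. If $\Sigma_1\succeq c\I$ and $\Sigma_2\succeq0$, then $H=\Sigma_1^{1/2}-\Sigma_2^{1/2}$ solves $\Sigma_1^{1/2}H+H\Sigma_2^{1/2}=\Sigma_1-\Sigma_2$. Hence $|H|_F\le C|\Sigma_1-\Sigma_2|_F$.

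\subsection{Properties of the transport value}\label{sec:transport}

\begin{Lem}\label{lem:T}
Let $0\le\kappa\le1/2$, and let $|\Sigma^{1/2}w|\le R$ on the support of $\nu'$. For $w$ in this support and $\psi\in\Psi$, the following hold.
\begin{enumerate}
\item[(a)] $-R\le\phi_\psi(w)\le R\sqrt{2\ell}$.
\item[(b)] $\mT_\kappa(\nu',\Sigma)-R\le\inf_{\psi\in\Psi}\int\phi_\psi\,d\nu'\le\mT_\kappa(\nu',\Sigma)$.
\item[(c)] The variable $Q=w\trans\Sigma^{1/2}\xi-\psi(\xi)-\phi_\psi(w)$ satisfies $\pr(Q>0)\le\kappa$ and $E(Q-aR)_+\le3\kappa Re^{-a^2/8}$ for $a\ge0$. If $\kappa=0$, then $Q\le0$ everywhere.
\item[(d)] If $\kappa>0$, then $N\ge1/\kappa$ independent draws from $\nu'$ suffice to find a member of $\Psi$ whose expected excess over the infimum in (b) is at most $2R$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) The choice $\lambda=1$ gives the lower bound. Since $\psi(z)\ge R(|z|-\sqrt d)$, we have $\phi_\psi\le R\sqrt d$. Since $\psi\ge0$, Jensen's inequality gives $\phi_\psi\le t^{-1}\log(\kappa^{-1}e^{t^2R^2/2})$ for all $t>0$. Thus $\phi_\psi\le R\sqrt{2\log(1/\kappa)}$.

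(b) Condition a feasible coupling on $W$. By (\ref{eq:phi}), its value is at most $\int\phi_\psi d\nu'+E\psi$, which proves the first inequality.

For the second, let first $\kappa>0$. The functions with values in $[0,1/\kappa]$ form a weakly compact convex subset of $L^2\{\nu'\otimes N(0,\I)\}$. Introducing multipliers for the two marginals and applying the minimax theorem gives the dual formula (compare \citealp{KMS})
\[
\mT_\kappa=\inf_{\phi,\psi\in L^2}\Big[\int\phi\,d\nu'+E\psi(\xi)+\frac1\kappa E\int\{w\trans\Sigma^{1/2}\xi-\phi(w)-\psi(\xi)\}_+d\nu'\Big].
\]
For given $\phi$, a minimizing $\psi(z)$ is the $(1-\kappa)$-quantile of $W\trans\Sigma^{1/2}z-\phi(W)$. This is $R$-Lipschitz in $z$. Move a constant from $\psi$ to $\phi$ so that $E\psi=0$. The bracket is then at least $\int\phi_\psi d\nu'$, by (\ref{eq:phi}).

For $\kappa=0$, use Kantorovich duality and replace $\psi$ by $\sup_w\{w\trans\Sigma^{1/2}z-\phi(w)\}$, which is again $R$-Lipschitz. In both cases we obtain $R$-Lipschitz functions $\psi$ of mean zero with $\int\phi_\psi d\nu'$ at most $\mT_\kappa$ plus an arbitrarily small amount. Replace $\psi$ by $\max\{\psi,R(|z|-\sqrt d)_+\}$. This does not increase $\phi_\psi$. By the Gaussian Poincar\'e inequality the new mean is at most $R/2+R/2$, so the new function is in $\Psi$.

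(c) If $\pr(Q>0)>\kappa$, then $\lambda\propto1(Q>0)$ contradicts (\ref{eq:phi}). For $\kappa=0$ the last claim follows by continuity. For $\kappa>0$, note that $Q$ is $2R$-Lipschitz in $\xi$. Gaussian isoperimetry \citep{LT} gives
\[
\pr(Q>2Rt)\le1-\Phi\{\Phi^{-1}(1-\kappa)+t\}\le\kappa e^{-t^2/2}\qquad(t\ge0).
\]
Integrate over $t\ge a/2$.

(d) In $L^2\{N(0,\I)\}$ the set $\Psi$ is closed and convex. Its members are nonnegative with norm at most $\sqrt2R$, so its diameter is at most $2R$. By (\ref{eq:phi}), $\psi\mapsto\phi_\psi(w)$ is convex and has a subgradient $-\lambda$ of norm at most $\kappa^{-1/2}$. Run projected stochastic subgradient descent with step $2R\sqrt{\kappa/N}$ and average the iterates. The usual telescoping bound \citep{NJLS}, which holds in any Hilbert space, gives expected excess at most $2R/\sqrt{\kappa N}$.
\end{proof}

We record three stability properties. First, $\mT_\kappa(\nu',t^2\Sigma)=t\mT_\kappa(\nu',\Sigma)$ for $t>0$. Also $\mT_\kappa$ is increasing in $\Sigma$, since adding independent normal noise to $\Sigma^{1/2}\xi$ preserves the constraint and the value of a coupling.

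Second, let $\nu'\le C\nu$. If $\nu''$ is a probability measure on the support of $\nu$ with $\kappa\nu''\le\nu'$, then C1 gives
\begin{equation}\label{eq:omega}
\int|t\trans w|\,d\nu''\le C\omega|t|\qquad(t\in\mR^d).
\end{equation}
Applying this to the conditional law of $W$ given $\xi$ yields
\begin{equation}\label{eq:cov}
|\mT_\kappa(\nu',\Sigma_1)-\mT_\kappa(\nu',\Sigma_2)|\le C\omega|\Sigma_1^{1/2}-\Sigma_2^{1/2}|_F .
\end{equation}
By (F3)--(F5), replacing $W$ by $W-u(T)$ changes $\V^{1/2}$ by $O(1)$ in Frobenius norm. It therefore changes $M_n$ by $O(\omega/\sqrt n)=O(r)$, as claimed in Section \ref{sec:theory}.

Third, let $R\asymp r$, and let $\nu',\nu''\le C\nu$ be probability measures whose density ratio is $1+o(1)$, uniformly outside a set of $\nu$-measure $o(r)$. If $-R\le\phi\le1$, then integrating $\phi+R$ gives
\begin{equation}\label{eq:meas}
\int\phi_+\,d\nu'\le\{1+o(1)\}\int\phi\,d\nu''+Cr .
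\end{equation}

\subsection{Proof of Theorem \ref{th:est}}

Multiply $g'$ by a piecewise linear cutoff that is one on $[-L,L]$ and zero outside $[-L-1,L+1]$. This gives a link in $\mathcal G$ that agrees with $g$ on $[-L,L]$. By (F2), the change affects the data with negligible probability and changes $\V$ negligibly. We therefore assume $g\in\mathcal G$. Write $e=e_n$, which is at most a negative power of $n$, and put
\[
\Delta=\wt\gamma-\gamma,\qquad k=\wt g-g,\qquad D(X)=\wt g(\wt T)-g(T).
\]

\smallskip\noindent{\it Step 1. The preliminary estimator.}
By the entropy bound for functions with Lipschitz derivative, the net has log-cardinality $\wt O(n^{1/5}+d)$. Its members are bounded by $CL$, and $\wt Y-g(T)$ is conditionally sub-Gaussian with parameter $CL$. Bernstein's inequality and a union bound over the net give $\|D\|^2=\wt O\{n^{-4/5}+(n^{1/5}+d)/m\}$. Thus $\|D\|=\wt O(e)$.

We claim that $|\Delta|\le C\|D\|$. Choose a constant $L_0$ so that $\mK=\{|\gamma\trans w|\le L_0,\ |\Delta\trans w|\le L_0\}$ satisfies the condition in (\ref{eq:nondeg}), and put $L_1=K+1+L_0$. By (F2) and the triangle inequality,
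\begin{align*}
\|D\|^2&\ge c\int_\mK\int_{-L_1}^{L_1}\{\wt g(t)-g(t-\Delta\trans w)\}^2dt\,\nu(dw)\\
&\ge c\int_\mK\int_\mK\int_{-L_1}^{L_1}\{g(t-\Delta\trans w)-g(t-\Delta\trans w')\}^2dt\,\nu(dw)\nu(dw').
\end{align*}
Let $z=|\Delta\trans(w-w')|\le2L_0$ and $z_0=1/(4K^2)$. For $c_J\le t\le c_J+z_0/(2K^2)$ we have $|g(t+z)-g(t)|\ge cz$. When $z\le z_0$, this holds because $|g'|\ge1/(2K)$ on $[c_J,c_J+2z_0]$. When $z>z_0$, it holds because $|g(t+z)|\ge z_0/K$ and $|g(t)|\le z_0/(2K)$. The inner integral is therefore at least $cz^2$, and (\ref{eq:nondeg}) proves the claim.

Let primes on $D$ and $q$ denote derivatives in $x_1$. Integration by parts gives
\[
ED'^4=-3E(DD'^2D'')-E(DD'^3q'/q)\le CL\|D\|\,\|D'\|_4^2+n^{-10},
\]
since $|D'|,|D''|\le C$ and C2 holds. Hence $\|D'\|_4=\wt O(e^{1/2})$. Since $D'=\wt g'(\wt T)-g'(T)$ and $\|\Delta\trans W\|_4\le C|\Delta|$, we obtain
\begin{equation}\label{eq:pilot}
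|\Delta|+\|k(\wt T)\|=\wt O(e),\qquad\|k'(\wt T)\|_4=\wt O(e^{1/2}).
\end{equation}
The function $k$ is Lipschitz, so (F3) gives $\sup_{|t|\le K+1}|k(t)|=\wt O(e^{2/3})$. By C5 and (F1), an estimate of $g$ with small uniform error on this interval yields the correct number and directions of zeros, each within a constant times that error. This proves the assertions about $\wt\gamma$ and $\wt c_j$.

\smallskip\noindent{\it Step 2. The centered regressor.}
Condition on $I_1$, and let $\mu$ be the population version of $\wt\mu$. It is a weighted conditional mean of $\wt g'(\wt T)u^\circ$, with $T^\circ=\wt T$. Thus $\|\mu\|\le C$ by (F4). In a bin containing $N$ points of $I_2$, the mean squared error of $\wt\mu$ is at most $Cd/(N+1)$. If the bin has probability $p$, then $E(N+1)^{-1}\le1/(mp)$. There are $O(L/e)$ bins, so
\begin{equation}\label{eq:mu}
\|\wt\mu-\mu\|^2=\wt O(r^2/e)=\wt O(e).
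\end{equation}

Now condition on $I_1$ and $I_2$. We have $|U|\le C\sqrt d$ and $EUU\trans\preceq C\I$. Put $\epsilon^*=\epsilon+f-f^*$ and
\[
\wt\A=E(vUU\trans),\qquad\wt\B=E(v\epsilon^{*2}UU\trans),\qquad\wt\V=\wt\A^{-1}\wt\B\wt\A^{-1}.
\]
By (\ref{eq:pilot}), (F1) and (F3), $\int_{-K-1}^{K+1}\wt g'^2\ge c$. Hence (\ref{eq:nondeg2}) shows that these three matrices have eigenvalues in $[c,C]$. Take $C_0$ so that the eigenvalues of $\wt\V$ lie in $[1/C_0,C_0]$. Since $\|U-g'(T)W\|\le\|\wt\mu\|+K\sqrt d\|D'\|$, fact (F5) gives
\[
|\wt\V-\V|_F\le C+\wt O\{(de)^{1/2}\}.
\]
The matrix Bernstein inequality \citep{Tropp} shows that $\wh\A-\wt\A$ has operator norm $\wt O(r)$. We have $Y^\circ=\epsilon^*-ZD$, so $\|Y^{\circ2}-\epsilon^{*2}\|=\wt O(e)$. By (F5), $|E\wh\B-\wt\B|_F=\wt O(\sqrt d\,e)$. A variance calculation gives $|\wh\B-E\wh\B|_F=\wt O(d/\sqrt m)$. Eigenvalue truncation is a contraction in Frobenius norm. Therefore
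\begin{equation}\label{eq:Vhat}
|\wh\V^{1/2}-\wt\V^{1/2}|_F=\wt O(\sqrt d\,e),
\end{equation}
and the second displayed bound of the theorem follows.

\smallskip\noindent{\it Step 3. The expansion of $\wh\gamma$.}
Let $\bar k$ equal the midpoint value of $k$ on each bounded bin. On the two half lines $k$ is constant, and we put $\bar k=k$. Then $|k-\bar k|\le e(|k'|+Ce)$. Taylor's formula gives
\[
D=U\trans\Delta+\{\bar k(\wt T)+\wt\mu(\wt T)\trans\Delta\}+\big[(k-\bar k)(\wt T)-k'(\wt T)\Delta\trans W+O\{(\Delta\trans W)^2\}\big].
\]
By (\ref{eq:pilot}), the square bracket has norm $\wt O(e^{3/2})$. The term in braces, call it $\chi$, is constant on bins and has norm $\wt O(e)$. By the definition of $\mu$ and (\ref{eq:mu}),
\[
|E(vU\chi)|=|E\{v(\mu-\wt\mu)\chi\}|=\wt O(e^{3/2}).
\]
Hence $E\{(Z-\pi)ZUD\}=E(vUD)=\wt\A\Delta+\wt O(e^{3/2})$. The average of $(Z-\pi)ZUD$ over $I_0$ differs from this mean by $\wt O(r\|D\|)=\wt O(e^2)$. Let $S$ be the average of $(Z-\pi)U\epsilon^*$ over $I_0$. It has mean zero and covariance $\wt\B/n'$, so $|S|=\wt O(r)$. Substituting in (\ref{eq:onestep}) gives
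\[
\wh\gamma-\gamma=\wt\A^{-1}S+\wt O(e^{3/2}).
\]

\cite{Zhai} proves that the normalized sum of $N$ iid centered vectors in $\mR^d$ of length at most $b$ is within $\mathcal W_2$ distance $Cb\sqrt d(1+\log N)/\sqrt N$ of the normal law with the same covariance. Truncate $\epsilon$ at $\pm L$, which changes $S$ with negligible probability and changes its covariance negligibly. Apply this result conditionally on the auxiliary subsamples, with $b=CL\sqrt d$. We obtain a conditionally standard normal $\xi$ with
\[
|\wt\A^{-1}S-(\wt\V/n')^{1/2}\xi|=\wt O(d/n)=\wt O(e^2).
\]
By (\ref{eq:Vhat}), replacing $\wt\V$ by $\wh\V$ adds $\wt O(re)$. This proves the first displayed bound. Its right side is $o(r)$ because $e^{3/2}\le C(r^{3/2}+rn^{-1/10})$.

\smallskip\noindent{\it Step 4. The zeros.}
Condition on $\wh\gamma$, and let $b\asymp n^{-1/(2s+1)}$ be the cell width. By (F3) and Bernstein's inequality, with probability tending to one every cell contains a number of points of $I_4$ of order $mb$, and every rescaled polynomial Gram matrix has eigenvalues in $[c,C]$. In each cell,
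\[
\wt Y=(\mbox{Taylor polynomial of }g)(\wh T)+O(b^s)+O\{|(\wh\gamma-\gamma)\trans W|\}+\{\wt Y-g(T)\}.
\]
Since $q\le K$, the conditional mean of $|(\wh\gamma-\gamma)\trans W|$ in a cell is at most $C|\wh\gamma-\gamma|$. The same bound holds for all the cell averages by Bernstein's inequality, because $|W|\le K\sqrt d$ and $mb/(\sqrt d\log n)\to\infty$. The last term contributes $\wt O\{(mb)^{-1/2}\}$ to the fitted polynomials, uniformly over the cells. Thus
\[
\sup_{|t|\le K+1}|\wh g(t)-g(t)|\le C|\wh\gamma-\gamma|+\wt O(n^{-s/(2s+1)}),
\]
and the last assertion follows as in Step 1.\qed

\subsection{Proof of Theorem \ref{th:upper}}\label{sec:upperproof}

Work on the event of Theorem \ref{th:est}, and put $\varrho=\wh\gamma-\gamma-\wh\Sigma^{1/2}\xi$. The functions $\psi_j,\phi_j$ and the matrix $\wh\Sigma$ are independent of $\xi$. Inequality (\ref{eq:region}) is equivalent to $s_j(T-c_j)>l_j(w)$, where
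\[
l_j(w)=\phi_j(w)+3aR+\zeta_n-s_j(\wh\gamma-\gamma)\trans w+s_j(\wh c_j-c_j).
\]
A falsely included point satisfies $l_j(w)<s_j(T-c_j)\le0$ for some $j$. A falsely excluded point satisfies $0<s_j(T-c_j)\le l_j(w)$ for an endpoint $c_j$ of its effective interval. Hence
\begin{equation}\label{eq:FIFE}
\FI\le K\sum_j\int(-l_j)_+d\nu,\qquad
\FE\le\sum_j\int\!\!\int_0^{l_j(w)_+}q(c_j+s_jt-\gamma\trans w\mid w)\,dt\,d\nu .
\end{equation}

\smallskip\noindent{\it False inclusion.}
We have $E\psi_j(s_j\xi)\le R$ and $E|\wh\Sigma^{1/2}\xi|\le R$. By Markov's inequality and Theorem \ref{th:est}, with probability at least $1-C/a-o(1)$ we have $|\wh\gamma-\gamma|\le aR$ and, for all $j$,
\[
\psi_j(s_j\xi)\le aR,\qquad|\wh c_j-c_j|+\omega|\varrho|\le aR+\zeta_n .
\]
On this event,
\[
(-l_j)_+\le\{s_jw\trans\wh\Sigma^{1/2}\xi-\psi_j(s_j\xi)-\phi_j(w)-aR\}_++(|\varrho\trans w|-\omega|\varrho|)_+ .
\]
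If $\kappa=0$, both terms vanish on the support of $\nu$. If $\kappa>0$, the $\nu$-integral of the first term has mean at most $3\kappa Re^{-a^2/8}$ by Lemma \ref{lem:T}(c). That of the second is at most $\kappa|\varrho|=o(\kappa r)$ by C1. Thus $\FI\le\kappa r=\delta$ outside a further event of probability $Ce^{-a^2/8}$. This argument does not use the optimality of $\psi_j$.

\smallskip\noindent{\it False exclusion.}
By Lemma \ref{lem:T}(a) and the growth condition, $\phi_\psi\le h$ for all $\psi\in\Psi$. The set
\[
\mK=\{w:|\gamma\trans w|\le L,\ |(\wt\gamma-\gamma)\trans w|\le h\}
\]
has $\nu(\mK^c)=\wt O(e_n^2)=o(r)$. Using (\ref{eq:ratio}) on $\mK$ in (\ref{eq:FIFE}), and $q\le K$ for the terms of $l_j$ other than $\phi_j$, we get
\begin{equation}\label{eq:FE2}
\FE\le\{1+o(1)\}\sum_jq_j\int(\phi_j)_+d\nu_j+C(r+\zeta_n).
\end{equation}
The $\nu$-density of $\wt\nu_j$ is proportional to $(2h)^{-1}\int_{-h}^hq(\wt c_j+t-\wt\gamma\trans w\mid w)\,dt$. This function is at most $K$, and on $\mK$ it equals $\{1+o(1)\}q(c_j-\gamma\trans w\mid w)$. Therefore (\ref{eq:meas}) applies to $\nu_j$ and $\wt\nu_j$, in both orders.

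If $P_X$ is known, $\psi_j$ is within $R$ of optimal for $\wt\nu_j$. If records are used, each slab has probability at least $ch$, and so contains at least $1/\kappa$ records with probability tending to one. By Lemma \ref{lem:T}(d), all the $\psi_j$ are then within $aR$ of optimal, with probability at least $1-C/a-o(1)$. Two applications of (\ref{eq:meas}), followed by Lemma \ref{lem:T}(b), give
\[
\int(\phi_j)_+d\nu_j\le\{1+o(1)\}\inf_{\psi\in\Psi}\int\phi_\psi\,d\nu_j+Cr\le\{1+o(1)\}\mT_\kappa(\nu_j,\wh\Sigma)+Cr .
\]
By (\ref{eq:cov}), Theorem \ref{th:est} and $n'/n\to1$,
\[
\mT_\kappa(\nu_j,\wh\Sigma)\le\{1+o(1)\}\mT_\kappa(\nu_j,\V/n)+C(r+\zeta_n).
\]
Insert these bounds in (\ref{eq:FE2}), and take $a$ so large that the excluded events have total probability at most $\alpha$.\qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:lowerproof}

Write $T_0=X_1+\gamma_0\trans W$. At $P_0$ we have $\V=\sigma^2\A^{-1}$. Fix $\tau>0$ and draw $\vartheta\sim N(0,\tau^2\V/n)$. Let $P_\vartheta$ be the law with
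\[
\gamma=\gamma_0+\vartheta,\qquad f=f^*-\pi\,g'(T_0)[\vartheta\trans w]_h,
\]
where $[\cdot]_h$ is truncation to $[-h,h]$. For each $w$, the variable $\vartheta\trans w$ is normal with variance at most $Cr^2$. Hence $\int e^{|\vartheta\trans w|}d\nu\to1$ in probability, and Cauchy--Schwarz gives C4 with $2K$. It follows that $P_\vartheta\in\mN_n$ with probability tending to one.

Let $\mD$ denote the data, including any outside covariate records and any randomization used by the procedure. Let $\mathbb P$ be the joint law of $(\vartheta,\mD)$. Put $\theta=\tau/\sqrt{1+\tau^2}$ and $\Sigma_\tau=\theta^2\V/n$. The next lemma says that the posterior stays close to a normal law even after conditioning on the success of the procedure.

\begin{Lem}\label{lem:post}
Let $d\le2n^{1-1/K}$, and let $\mE$ be an event for $(\vartheta,\mD)$ with $\mathbb P(\mE)\ge c$. There is a function $\bar\vartheta$ of $\mD$ such that
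\[
E\big[\mathcal W_2\{{\rm law}(\vartheta\mid\mD,\mE),\,N(\bar\vartheta,\Sigma_\tau)\}\ \big|\ \mE\big]\le C(r^2+n^{-1/2}),\qquad E(|\bar\vartheta|\mid\mE)\le Cr .
\]
\end{Lem}

\begin{proof}
Let $\mathbb Q$ be the joint law obtained by changing the mean response to
\[
f^*+Zg(T_0)+(Z-\pi)g'(T_0)\vartheta\trans W .
\]
The two means differ by at most $K(\vartheta\trans W)^2+K(|\vartheta\trans W|-h)_+$. Since $h/r$ grows like a power of $n$ or faster, this has mean square at most $Cr^4$. Thus $\KL(\mathbb P\|\mathbb Q)\le Cnr^4$. Splitting the divergence over $\mE$ and its complement gives
\[
\mathbb P(\mE)\,\KL\{\mathbb P(\cdot\mid\mE)\|\mathbb Q\}\le\KL(\mathbb P\|\mathbb Q)+\log2 .
\]
Under $\mathbb Q$ the posterior is $N(\bar\vartheta,\Sigma_\mD)$ for some $\bar\vartheta=\bar\vartheta(\mD)$, with
\[
\Sigma_\mD=\frac{\sigma^2}n(\tau^{-2}\A+\A_n)^{-1}\preceq\frac Cn\I,\qquad
\A_n=\frac1n\sum_{i=1}^n\{Z_i-\pi(X_i)\}^2g'^2(T_{0i})W_iW_i\trans .
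\]
By the chain rule, the divergence of ${\rm law}(\vartheta\mid\mD,\mE)$ from this posterior has mean at most $C(nr^4+1)$ given $\mE$. The inequality of \cite{Talagrand} states that
\[
\mathcal W_2^2\{\cdot,N(\bar\vartheta,\Sigma)\}\le2\lambda_{\max}(\Sigma)\,\KL\{\cdot\,\|N(\bar\vartheta,\Sigma)\}.
\]
This proves the first bound with $\Sigma_\mD$ in place of $\Sigma_\tau$. Next, $E|\A_n-\A|_F^2\le Cd^2/n$, so (F5) gives $E(|\Sigma_\mD^{1/2}-\Sigma_\tau^{1/2}|_F\mid\mE)\le Cr^2$. The first bound follows. The second follows from the first and $E(|\vartheta|\mid\mE)\le Cr$.
\end{proof}

Suppose a procedure has $\FI\le\delta$ and $\FE\le b$ with probability at least $1-\alpha$ throughout $\mN_n$. Let $\mE$ be the event that these two inequalities hold and
\begin{equation}\label{eq:clip}
\int|\vartheta\trans w|\,1(|\vartheta\trans w|>h)\,d\nu\le\delta .
\end{equation}
Condition (\ref{eq:clip}) holds with probability tending to one. If $\ell=d$, this is because $K\sqrt d|\vartheta|=O_p(r\sqrt\ell)=o_p(h)$. Otherwise $\kappa=e^{-\ell}$, and the mean of the left side is at most $Cr\exp(-ch^2/r^2)=o(\kappa r)$. Thus $\mathbb P(\mE)\ge(1-\alpha)/2$ for large $n$.

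We now associate margins with the arbitrary region $\wh\mA$. For $|\gamma_0\trans w|\le L$ let
\[
\phi_j(w)=h-{\rm Leb}\{t\in[-h,h]:(c_j+s_jt-\gamma_0\trans w,\ w)\in\wh\mA\},
\]
and let $\phi_j(w)=h$ otherwise. These functions depend only on $\mD$, and $|\phi_j|\le h$. Put $z_j(w)=-s_j\vartheta\trans w$.

Suppose $|z_j(w)|\le h$ and $|\gamma_0\trans w|\le L$. The effective part of the segment $[-h,h]$ under $P_\vartheta$ is then $(z_j(w),h]$, while the reported part has length $h-\phi_j(w)$. So a length of at least $(\phi_j-z_j)_+$ is falsely excluded, and a length of at least $(z_j-\phi_j)_+$ is falsely included. The segments for different $j$ are disjoint, and (\ref{eq:ratio}) applies on them.

If $|z_j|>h$, then $|\phi_j-z_j|\le2|z_j|$, which is controlled by (\ref{eq:clip}). On the remaining set we have $0\le\phi_j-z_j\le2h$, and this set has measure $o(r)$. Consequently, on $\mE$,
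\begin{equation}\label{eq:onE}
\sum_jq_j\int(\phi_j-z_j)\,d\nu_j\le\{1+o(1)\}b+Cr,\qquad\int(z_j-\phi_j)_+d\nu_j\le C\delta .
\end{equation}

For fixed $\mD$, define
\[
G_j(\vartheta)=\int(\phi_j-z_j)\,d\nu_j+\sup_\lambda\int(z_j-\phi_j)\lambda\,d\nu_j,
\]
where $\lambda$ ranges over the probability densities with respect to $\nu_j$ such that $\kappa\lambda\le1$. By (\ref{eq:omega}), $G_j$ is $C\omega$-Lipschitz. On $\mE$, the supremum is at most $C\delta/\kappa=Cr$ if $\kappa>0$, and at most zero if $\kappa=0$. Hence (\ref{eq:onE}) gives
\begin{equation}\label{eq:Gup}
\sum_jq_jG_j(\vartheta)\le\{1+o(1)\}b+Cr\qquad\mbox{on }\mE .
\end{equation}

On the other hand, take any feasible coupling of $W\sim\nu_j$ and $\xi$, and put $\vartheta'=\bar\vartheta-s_j\Sigma_\tau^{1/2}\xi$. This vector has law $N(\bar\vartheta,\Sigma_\tau)$. The supremum in $G_j(\vartheta')$ is at least $E\{-s_j\vartheta'^{\rm T}W-\phi_j(W)\mid\xi\}$. For $\kappa>0$ this holds because the conditional density of $W$ is an admissible $\lambda$. For $\kappa=0$ the supremum is an essential supremum. By continuity on a countable dense set of values of $\vartheta$, it dominates the integrand for all $\vartheta$ outside a single $\nu_j$-null set. Taking expectations, the terms involving $\phi_j$ and $\bar\vartheta$ cancel, and we obtain
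\begin{equation}\label{eq:Glow}
\int G_j\,dN(\bar\vartheta,\Sigma_\tau)\ge\mT_\kappa(\nu_j,\Sigma_\tau)=\theta\,\mT_\kappa(\nu_j,\V/n).
\end{equation}
Lemma \ref{lem:post}, the Lipschitz property, (\ref{eq:Gup}) and (\ref{eq:Glow}) now give
\[
\theta M_n\le\{1+o(1)\}b+Cr+C\omega(r^2+n^{-1/2}).
\]
Since $\omega n^{-1/2}\le Kr$, it remains to choose $\tau$ with $\theta>1-\eta$.\qed

\subsection{Proof of Theorem \ref{th:exact}}

\noindent{\it Step 1. The upper bound over $\mN_n$.}
Consider a law in $\mN_n$, and mark quantities at $P_0$ by a subscript 0. By (\ref{eq:ratio}), the measures $q_j\nu_j$ and $q_{j0}\nu_{j0}$ have density ratio $1+o(1)$ on the set $\{|\gamma_0\trans w|\le L,\ |(\gamma-\gamma_0)\trans w|\le h\}$. Its complement has $\nu$-measure $\wt O(r^2)=o(r)$. Also $\V\preceq\{1+o(1)\}\sigma^2\A^{-1}$, and $|\A-\A_0|_F\le C\sqrt d\,r\log n$ by (F5). Monotonicity in $\Sigma$, (\ref{eq:cov}), (\ref{eq:meas}) and Lemma \ref{lem:T}(a,b) give
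\[
M_n\le\{1+o(1)\}M_{n0}+C(r+\omega r^2\log n).
\]
By Theorems \ref{th:upper} and \ref{th:lower}, it now suffices to prove that $r+\zeta_n=o(M_n)$ at $P_0$.

\smallskip\noindent{\it Step 2. The order of $M_n$.}
Write $\mT=\mT_\kappa(\nu_j,\I)$ and $R_0=K\sqrt d$. By (F3) and monotonicity, the $j$th term of $M_n$ has order $\mT/\sqrt n$. Apply Lemma \ref{lem:T} with $\Sigma=\I$ and $R=R_0$. Parts (a) and (b) give $\mT\le C\sqrt{d\ell}$. They also give a $\psi\in\Psi$ with $\phi_\psi\ge-R_0$ and $\int\phi_\psi d\nu_j\le\mT+R_0$.

By C1, $\nu(|w|^2\ge d/2)\ge1/(2K^2)$. By (F2), $d\nu_j/d\nu\ge c$ wherever $|\gamma_0\trans w|\le C$. Markov's inequality therefore yields a set $\mK$ with $\nu(\mK)\ge c$ on which
\[
|w|^2\ge d/2,\qquad\phi_\psi(w)\le C(\mT+R_0).
\]
Two independent draws from $\nu(\cdot\mid\mK)$ have inner product above $d/4$ with probability at most $C/d$, by Chebyshev's inequality. In case (a) this probability is at most $Ce^{-cd}$. Note that $d\to\infty$ and $\ell\to\infty$ in both cases. By a union bound, $\mK$ contains points $w_1,\dots,w_N$ at mutual distance at least $\sqrt{d/2}$, with $N\kappa\le1/4$. We may take $N=\lfloor c\min(\sqrt d,1/\kappa)\rfloor$ in general, and $N=\lfloor e^{c\ell}\rfloor$ in case (a).

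By Lemma \ref{lem:T}(c) and $\pr\{\psi(\xi)>4R_0\}\le1/4$, a median of $\max_iw_i\trans\xi$ is at most $C(\mT+R_0)$. By Sudakov's minoration and Gaussian concentration \citep{LT}, it is at least $c\sqrt{d\log N}-CR_0$. Hence
\[
\mT\ge c\sqrt{d\log N}-C\sqrt d .
\]
It follows that $M_n/r\to\infty$ in both cases, and that $M_n\asymp r\sqrt\ell$ in case (a).

\smallskip\noindent{\it Step 3. The remainders.}
In case (a), C1 holds with $\omega=\min[K\sqrt d,\,C\{\log(1/\kappa)\}^{1/2}]\asymp\sqrt\ell$. Thus $\omega e_n^{3/2}\log^{C_1}n=o(r\sqrt\ell)$. The lower bound on $d\ell$ makes the other term of $\zeta_n$ also $o(r\sqrt\ell)$.

In case (b), the upper bound on $d$ gives $e_n^{3/2}\log^{C_1}n=o(n^{-1/2})$, and $\omega\le K\sqrt d$. The lower bound on $d$ gives $n^{-s/(2s+1)}\log^{C_1}n=o(r)$. Hence $\zeta_n=o(r)$.\qed

\subsection{Proof of Theorem \ref{th:indep}}

Write $W_{(k)}$ for the components of $W$. The variables $W_{(k)}W_{(l)}$, $k<l$, and $W_{(k)}^2-1$ are orthogonal and have bounded variance. By Bessel's inequality, $|E\{y(X)(WW\trans-\I)\}|_F\le C$ for every bounded function $y$. Applying this to $\A$ and $\B$ and using (F5), we obtain
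\begin{equation}\label{eq:iso}
|\V^{1/2}-\sigma_*\I|_F\le C .
\end{equation}
The inequality of \cite{Marton} says that a product law $\nu$ and any law $\nu'$ have a coupling with at most $\{d\,\KL(\nu'\|\nu)/2\}^{1/2}$ unequal components on average. If $\nu'\le C\nu$, there is therefore a coupling of $W\sim\nu$ and $W'\sim\nu'$ with
\begin{equation}\label{eq:marton}
E|W-W'|^2\le C\sqrt d .
\end{equation}

\smallskip\noindent{\it The value of $M_n$.}
The monotone coupling of each pair of components is optimal, so $\mT_0(\nu,\I)=d\rho_F$. By (\ref{eq:marton}), $\mT_0(\nu_j,\I)=d\rho_F+O(d^{3/4})$. Together with (\ref{eq:iso}) and (\ref{eq:cov}), this gives the formula in (i). By Hoeffding's lemma, Theorem \ref{th:exact}(a) applies and gives the assertion about $b_n^*$.

\smallskip\noindent{\it The simpler region.}
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\nu(\mS^c)\le2e^{-2\sqrt d}$. By rearrangement, $w\trans\xi\le d\int_0^1F_w^{-1}F_\xi^{-1}$. For $w\in\mS$ we have $\int_0^1(F_w^{-1}-F^{-1})^2\le4K^2d^{-1/4}$. Also $E\int_0^1(F_\xi^{-1}-\Phi^{-1})^2\to0$. Hence
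\[
E\sup_{w\in\mS}w\trans\xi\le d\{\rho_F+o(1)\}.
\]
By Theorem \ref{th:est} and (\ref{eq:iso}), $|\wh\V^{1/2}-\sigma_*\I|_F=o(\sqrt d)$ with probability tending to one. On this event $\phi_\mS\le\{1+o(1)\}a_n$.

Gaussian concentration gives $\sup_{w\in\mS}|w\trans\wh\Sigma^{1/2}\xi|\le\phi_\mS+aR$ with probability at least $1-2e^{-a^2/2}$. With the notation and the bounds of Section \ref{sec:upperproof}, it follows that $l_j\ge0$ on $\mS$. Thus $\FI=0$. In case (i), (\ref{eq:FIFE}) restricted to $\mS$ and (\ref{eq:ratio}) give
\[
\FE\le\nu(\mS^c)+\{1+o(1)\}\phi_\mS\sum_jq_j+C(r+\zeta_n)\le\{1+o(1)\}M_n .
\]
In case (ii) we have $a_n\asymp1$ and $\zeta_n\to0$. A patient counted in $p_n$ with $w\in\mS$ is excluded only if $a_n<s_j(T-c_j)\le l_j(w)$ for some $j$. The mass of such patients is at most $K\sum_j\int_\mS(l_j-a_n)_+d\nu=o(1)$.

\smallskip\noindent{\it The converse in (ii).}
Suppose such a procedure exists for infinitely many $n$. Fix $\eta_1>0$ with $4\eta_1<K^{-2}$ and $16JK\eta_1<\eta$. Use the prior of Section \ref{sec:lowerproof}, with $\tau$ so large that $\theta a_n\ge a_n-\eta_1$. Let $\mE$ be the event that $P_\vartheta\in\mN_n$, $\FI=0$ and $P_X(\wh\mA)\ge p_n+\eta$. Then $\mathbb P(\mE)\ge(1-\alpha)/2$.

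On $\mE$, the effective regions under $P_\vartheta$ and $P_0$ differ by a set of mass $o(1)$. So $\wh\mA$ has mass at least $\eta-o(1)$ in $\bigcup_j\{0<s_j(T_0-c_j)\le a_n\}$. The density of $T_0$ is at most $K$. Hence there are $j$ and a multiple $t_0$ of $\eta_1$ in $[0,a_n-4\eta_1]$, both chosen as functions of $\mD$, such that
\[
P_X\big[\wh\mA\cap\{t_0\le s_j(T_0-c_j)\le t_0+\eta_1\}\big]\ge c .
\]
Let $\mK$ be the set of $w$ for which the section of this set has positive length. Then $\nu(\mK)\ge c$. Define the $K\sqrt d$-Lipschitz function
\[
G(\vartheta)=\mathop{\rm ess\,inf}_{w\in\mK}\big|s_j\vartheta\trans w+t_0+3\eta_1\big| .
\]
If $G(\vartheta)<\eta_1$, then a subset of $\wh\mA$ of positive mass has $-4\eta_1<s_j(T-c_j)<-\eta_1$ under $P_\vartheta$. The link is negative there, so $\FI>0$. Therefore $G(\vartheta)\ge\eta_1$ on $\mE$. Since $\sqrt d(r^2+n^{-1/2})\to0$, Lemma \ref{lem:post} gives
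\begin{equation}\label{eq:contra}
E\Big\{\int G\,dN(\bar\vartheta,\Sigma_\tau)\ \Big|\ \mE\Big\}\ge\eta_1-o(1).
\end{equation}

Now fix $\mD$. By mixing the monotone and independent couplings, construct iid pairs $(W_{(k)},-s_j\xi_k)$ with marginals $F$ and $\Phi$ and with correlation $\rho_F(t_0+3\eta_1)/(\theta a_n)$. This is possible because that number lies in $[0,\rho_F]$. A variance calculation and (\ref{eq:iso}) give
\[
E\big|s_jW\trans\Sigma_\tau^{1/2}\xi+t_0+3\eta_1\big|\le Cr .
\]
Couple $W$ with $W'\sim\nu(\cdot\mid\mK)$ as in (\ref{eq:marton}). Then $E|(W-W')\trans\Sigma_\tau^{1/2}\xi|\le Crd^{1/4}$ and $E|\bar\vartheta\trans W'|\le C|\bar\vartheta|$. Outside a single null set of $w\in\mK$, the function $G$ is bounded for all $\vartheta$ by the absolute value in its definition. Hence
\[
\int G\,dN(\bar\vartheta,\Sigma_\tau)\le C(rd^{1/4}+|\bar\vartheta|).
\]
By Lemma \ref{lem:post} and $n\asymp d^2$, the mean of the right side given $\mE$ tends to zero. This contradicts (\ref{eq:contra}).\qed

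\end{document}
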